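\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Resets}{\mathrm{Resets}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Reset-free No-Regret Reduction\\ by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Cheng (2023) reduced reset-free reinforcement learning to a two-player game, in which the regrets of the players bound both the performance regret and the expected number of resets. Their proof passes through linear programming duality, a restriction of the action sets, and the performance difference lemma. We give a proof that needs none of these. It consists of one backward induction, in which the penalty for a reset may be infinite, and one cancellation. It works on any measurable state space and shows that the regret bound is an identity. We also show that the multiplier in the theorem can be infinite on a continuous state space, and that when a bound on it is known, the dual player can be replaced by a constant.
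\end{abstract}

\section{Introduction}\label{sec:intro}

An agent that does reinforcement learning (RL) in the physical world will sometimes reach a state from which someone has to rescue it. Reset-free RL asks the agent to learn its task while keeping these resets rare. Each episode then begins where the previous one ended, so the initial states depend on the learner's own behavior.

\citet{nc23} gave the first guarantees for this problem. They treat each episode as a constrained Markov decision process (CMDP) whose constraint is that no reset occurs. Their main theorem bounds the performance regret and the number of resets by the regrets of two players, one choosing policies and the other choosing Lagrange multipliers. The difficulty is to find a single Markovian policy that, together with a multiplier function, forms a saddle-point at every feasible initial state. Slater's condition is unavailable, because a probability cannot be negative.

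Their proof has four stages. It first solves an MDP that minimizes the reset probability, and then a second MDP confined to the optimal actions of the first. It next uses the performance difference lemma to identify the policies of the second MDP with the reset-free ones. It then invokes strong duality for the linear programming form of a CMDP. Finally, two corollaries and three lemmas convert the saddle-point into the two bounds.

In this work, we replace the first three stages by one Bellman recursion. Charge a penalty $y\in[0,\infty]$ for a reset. The greedy policy at $y=\infty$ is the shared policy, since dynamic programming does not depend on the initial state. The absence of a duality gap is continuity of the recursion at $y=\infty$, which is monotone convergence. We replace the fourth stage by adding the two regrets. The complete proof is Section~\ref{sec:proofs}, and it uses no outside result beyond the monotone convergence theorem.

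\section{Related Work}\label{sec:related}

The closest work is \citet{nc23}, and we know of no other proof of their theorem. The model, the game, the statements about the shared saddle-point and the reduction, and the device of adding $1$ to the multiplier are taken from that paper. The cancellation that occurs when the regrets of two opposing players are added is standard \citep{fs99,hk18}.

Infinite penalties are a known way to express almost-sure constraints. \citet{cbm20} show that they give an equivalent unconstrained problem in finite MDPs. \citet[Theorems 2 and 3]{sootla22} treat discounted problems under continuity assumptions. They show that the penalized values converge monotonically to the value with infinite penalty, and that an optimal policy of finite cost for the limit solves the constrained problem. Our Lemma~\ref{lem:dp} is a finite-horizon counterpart of these facts. We prove it in full but claim no novelty for the idea. Our observation is that this lemma is all the reduction needs.

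Whether a finite penalty suffices is the classical question of exact penalization \citep{zangwill67}. \citet{massiani23} show that it does for deterministic systems with bounded time to failure. \citet{nc23} assert that a finite optimal multiplier exists in their setting, which allows continuous state spaces. That assertion is true for finite state spaces but false in general (Proposition~\ref{prop:finite}). We therefore set the multiplier to $\infty$ where no finite one exists. With this convention the reduction holds without any added hypothesis, and it contains their statement whenever their multiplier is defined.

This paper makes three contributions.
\begin{enumerate}
\item We give a short, self-contained proof of the main reduction theorem (Theorem~\ref{thm:main}), including the shared saddle-point on which it rests (Theorem~\ref{thm:saddle}).
\item We show that the multiplier is finite when transitions have finite support, that it can be infinite otherwise, and that no finite substitute works in that case.
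\item As an application, we recover the rates of \citet{nc23} for linear MDPs with a simpler algorithm that makes no dual updates.
\end{enumerate}
The first contribution does not depend on the other two.

\section{Preliminary}\label{sec:prelim}

\paragraph{Problem Setup and Notation}
We use the model of \citet{nc23}. The MDP $(\cS,\cA,P,r,H)$ has a measurable state space $\cS$, a finite action set $\cA$, transition kernels $P_h$, and rewards $r_h:\cS\times\cA\to[0,1]$ for $h=1,\dots,H$. The cost $c(s)$ is $1$ if $s$ is a reset state and $0$ otherwise. From a reset state the process moves to an absorbing state with zero reward and zero cost, where it spends the rest of the episode. Rewards, costs and policies are measurable, and we write $P_hf(s,a)=\int f(s')\,P_h(ds'\mid s,a)$.

Let $\Delta$ be the set of Markovian, possibly randomized, policies. For $\pi\in\Delta$, put
\[
V^\pi_{r,h}(s)=\mathbb{E}_\pi\Big[\sum_{t=h}^H r_t(s_t,a_t)\,\Big|\,s_h=s\Big],
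\qquad
V^\pi_{c,h}(s)=\mathbb{E}_\pi\Big[\sum_{t=h}^H c(s_t)\,\Big|\,s_h=s\Big].
\]
We omit $h$ when it is $1$. Thus $V_c^\pi(s)$ is the probability of a reset in an episode that starts at $s$. Call $s$ \emph{feasible} if $V^\pi_c(s)=0$ for some $\pi\in\Delta$. Throughout, $0\cdot(\pm\infty)=0$.

\paragraph{Objective}
In episode $k=1,\dots,K$, the learner starts at $s_1^k$ and follows $\pi^k\in\Delta$. The initial states may depend on the past in any way. Let $\Delta_0(K)$ be the set of $\pi\in\Delta$ with $V_c^\pi(s_1^k)=0$ for all $k$. The two performance measures are
\[
\Regret(K)=\max_{\pi\in\Delta_0(K)}\sum_{k=1}^K\big(V_r^\pi(s_1^k)-V_r^{\pi^k}(s_1^k)\big),
\qquad
\Resets(K)=\sum_{k=1}^K V_c^{\pi^k}(s_1^k).
\]
\citet{nc23} assume that $\Delta_0(K)$ is nonempty. We use only the following consequence.

\begin{assumption}\label{as:feasible}
Every initial state $s_1^k$ is feasible.
\end{assumption}

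\section{The No-Regret Reduction by Backward Induction}\label{sec:reduction}

We first define the recursion, then state the two theorems, and then prove them.

\subsection{Reset-free RL as a Family of Penalized MDPs}

An episode that starts at $s$ poses the CMDP of maximizing $V_r^\pi(s)$ subject to $V_c^\pi(s)\le0$. Its Lagrangian, $V_r^\pi(s)-yV_c^\pi(s)$, is the value of $\pi$ under the reward $r_h-yc$. For each $y\in[0,\infty]$, define
\begin{equation}\label{eq:bellman}
U^y_{H+1}=0,\qquad
U^y_h(s)=\max_{a\in\cA}\big\{r_h(s,a)-y\,c(s)+P_hU^y_{h+1}(s,a)\big\}.
\end{equation}
Let $\pi^y$ be the policy that takes the first maximizing action in a fixed ordering of $\cA$. The functions $U_h^y$ take values in $[-\infty,H]$, and they and $\pi^y$ are measurable because $\cA$ is finite. So all the integrals exist, and $\infty-\infty$ never occurs.

\subsection{Reduction to the Two-Player Game}

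\paragraph{The Shared Saddle-Point}
As in \citet{nc23}, choose any
\begin{equation}\label{eq:multiplier}
\hat\lambda(s)\in\argmin_{0\le y<\infty}\ \sup_{\pi\in\Delta}\big(V_r^\pi(s)-yV_c^\pi(s)\big),
\end{equation}
and put $\lambda^*=\hat\lambda+1$. If the minimum is not attained, we set $\hat\lambda(s)=\infty$.

\begin{theorem}\label{thm:saddle}
The policy $\pi^*:=\pi^\infty$ satisfies, for every feasible $s$ and every $\pi\in\Delta$,
\begin{equation}\label{eq:saddle}
V_c^{\pi^*}(s)=0
\qquad\text{and}\qquad
V_r^\pi(s)-\hat\lambda(s)V_c^\pi(s)\le V_r^{\pi^*}(s).
\end{equation}
\end{theorem}

This says that $(\pi^*,\hat\lambda)$ is a saddle-point at all feasible states at once. By the first relation, the Lagrangian of $\pi^*$ does not depend on the multiplier, and by the second, $\pi^*$ is a best response to $\hat\lambda$. The same holds for $(\pi^*,\lambda^*)$ because $V_c^\pi\ge0$.

\paragraph{The Game}
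In episode $k$, a dual player chooses a function $\lambda^k:\cS\to\mathbb{R}$ and a primal player chooses $\pi^k$. The primal player wants to maximize, and the dual player to minimize,
\[
\cL^k(\pi,\lambda)=V_r^\pi(s_1^k)-\lambda(s_1^k)V_c^\pi(s_1^k).
\]

\begin{definition}
The regrets of the two players against comparators $\pi$ and $\lambda$ are
\[
R_p(\pi)=\sum_{k=1}^K\big(\cL^k(\pi,\lambda^k)-\cL^k(\pi^k,\lambda^k)\big),
\qquad
R_d(\lambda)=\sum_{k=1}^K\big(\cL^k(\pi^k,\lambda^k)-\cL^k(\pi^k,\lambda)\big).
\]
\end{definition}

The following is the main theorem of \citet{nc23}, with their first inequality sharpened to an equality.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:feasible}, all sequences $\{\pi^k\}_{k=1}^K$ and $\{\lambda^k\}_{k=1}^K$ satisfy
\begin{align*}
\Regret(K)&=R_p(\pi^*)+R_d(0),\\
\Resets(K)&\le R_p(\pi^*)+R_d(\lambda^*).
\end{align*}
\end{theorem}

\subsection{Proofs}\label{sec:proofs}

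\begin{lemma}\label{lem:dp}
For all $h$ and $s$:
\begin{enumerate}
\item[(a)] $V^\pi_{r,h}(s)-yV^\pi_{c,h}(s)\le U_h^y(s)$ for all $\pi\in\Delta$ and $y\in[0,\infty]$, with equality for $\pi=\pi^y$;
\item[(b)] $U_h^y(s)\downarrow U_h^\infty(s)$ as $y\uparrow\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $h=H+1$ every term is zero. Suppose that both claims hold at $h+1$.

(a) The function $W_h=V^\pi_{r,h}-yV^\pi_{c,h}$ is the expected sum of the rewards $r_t-yc$ over $t\ge h$. This includes $y=\infty$, since $\mathbb{E}[\infty\cdot X]=\infty\cdot\mathbb{E}[X]$ for $X\ge0$. Conditioning on the first step gives
\[
W_h(s)=\sum_{a\in\cA}\pi_h(a\mid s)\big\{r_h(s,a)-y\,c(s)+P_hW_{h+1}(s,a)\big\}.
\]
Replace $W_{h+1}$ by $U^y_{h+1}$, and then the average by the maximum, to obtain $U_h^y(s)$. Neither replacement decreases the expression, and neither changes it when $\pi=\pi^y$.

(b) Monotone convergence, applied to $H-U^y_{h+1}\ge0$, gives $P_hU^y_{h+1}\downarrow P_hU^\infty_{h+1}$. So each of the finitely many terms in the maximum \eqref{eq:bellman} decreases to its value at $y=\infty$, and hence so does the maximum.
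\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Let $s$ be feasible. Apply (a) with $y=\infty$, to $\pi^*$ and to a policy that never resets from $s$. This gives
\[
V_r^{\pi^*}(s)-\infty\cdot V_c^{\pi^*}(s)=U_1^\infty(s)\ge0,
\]
so $V_c^{\pi^*}(s)=0$ and $U_1^\infty(s)=V_r^{\pi^*}(s)$. By (a), the function minimized in \eqref{eq:multiplier} is $y\mapsto U_1^y(s)$, and by (b) its infimum is $U_1^\infty(s)$. Therefore, whether $\hat\lambda(s)$ is a minimizer or is $\infty$,
\[
V_r^\pi(s)-\hat\lambda(s)V_c^\pi(s)\le U_1^{\hat\lambda(s)}(s)=U_1^\infty(s)=V_r^{\pi^*}(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add the two regrets. The terms $\cL^k(\pi^k,\lambda^k)$ cancel, and $V_c^{\pi^*}(s_1^k)=0$, so
\begin{equation}\label{eq:identity}
R_p(\pi^*)+R_d(\lambda)=\sum_{k=1}^K\Big(V_r^{\pi^*}(s_1^k)-V_r^{\pi^k}(s_1^k)+\lambda(s_1^k)V_c^{\pi^k}(s_1^k)\Big).
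\end{equation}
By \eqref{eq:saddle}, $\pi^*$ belongs to $\Delta_0(K)$ and earns at least as much from each $s_1^k$ as any other member. So for $\lambda=0$ the sum is $\Regret(K)$. For $\lambda=\hat\lambda+1$, the $k$th term is at least $V_c^{\pi^k}(s_1^k)$, again by \eqref{eq:saddle}.
\end{proof}

The last proof uses nothing about $\pi^*$ except \eqref{eq:saddle}. Any policy that forms a saddle-point with a finite $\hat\lambda$ satisfies \eqref{eq:saddle}, since a positive reset probability would let the dual player gain by raising the multiplier. So the theorem holds for every choice of shared saddle-point, including the one constructed by \citet{nc23}.

\subsection{Finiteness of the Multiplier}

Where $\hat\lambda$ is infinite, the reset bound can be vacuous. The next proposition shows that this is a limitation of the statement and not of our proof. It is proved in Appendix~\ref{app:finite}.

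\begin{proposition}\label{prop:finite}
\leavevmode
\begin{enumerate}
\item[(i)] If every $P_h(\cdot\mid s,a)$ has finite support, and in particular if $\cS$ is finite, then $\hat\lambda$ is finite at every feasible state.
\item[(ii)] There is a problem satisfying Assumption~\ref{as:feasible} in which $\hat\lambda(s_1^k)=\infty$ for all $k$.
\item[(iii)] Let $s_1^1$ be feasible with $\hat\lambda(s_1^1)=\infty$, and let $K=1$. For every $\lambda:\cS\to\mathbb{R}$, some $\pi^1$ gives $\Resets(1)>R_p(\pi^*)+R_d(\lambda)$.
\end{enumerate}
\end{proposition}

\section{Fixed-Penalty Learning for Linear MDP}\label{sec:linear}

The moves $\lambda^k$ do not appear on the right of \eqref{eq:identity}, which suggests holding them constant. We illustrate this on linear MDPs, normalized as in \citet{jin20}. The algorithm differs from that of \citet{nc23}, and we do not reanalyze theirs.

\begin{assumption}\label{as:linear}
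There is a known map $\phi:\cS\times\cA\to\mathbb{R}^d$ with $\|\phi\|_2\le1$ such that
\[
P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\quad
r_h(s,a)=\langle\phi(s,a),\omega_{r,h}\rangle,\quad
c(s)=\langle\phi(s,a),\omega_{c,h}\rangle.
\]
Here $\mu_h$ is an unknown vector of signed measures, $\omega_{r,h}$ and $\omega_{c,h}$ are unknown vectors, and $\mu_h(\cS)$, $\omega_{r,h}$ and $\omega_{c,h}$ have Euclidean norm at most $\sqrt d$.
\end{assumption}

\subsection{Algorithm}

Fix $0<y<\infty$. The dual player always plays $\lambda^k\equiv y$. The primal player runs the unconstrained algorithm LSVI-UCB of \citet{jin20} on the reward
\[
\tilde r_h=\frac{r_h+y(1-c)}{1+y}\in[0,1],
\]
with $\phi$ padded by zeros to dimension $4d$. The padding serves only to meet a normalization.

\subsection{Analysis}

We use Theorem~3.1 of \citet{jin20}, which is the following statement. Suppose that the transitions, and rewards in $[0,1]$, are linear in dimension $d$ with the norm bounds above, and that an adversary picks each initial state. Let $p\in(0,1)$ and $\iota=\log(2dKH/p)$. Run LSVI-UCB with regularization $1$ and bonus coefficient $C_0dH\sqrt\iota$, for a suitable absolute constant $C_0$. Then, with probability at least $1-p$, its regret against the optimal policy is $O(\sqrt{d^3H^4K}\,\iota)$.

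\begin{theorem}\label{thm:linear}
Let Assumptions~\ref{as:feasible} and~\ref{as:linear} hold, and put $E=C\sqrt{d^3H^4K}\log(8dKH/p)$ for a suitable absolute constant $C$. With probability at least $1-p$,
\[
\Regret(K)\le(1+y)E,\qquad
\Resets(K)\le
\begin{cases}
(1+y)E&\text{if }y\ge\max_k\lambda^*(s_1^k),\\
\big((1+y)E+HK\big)/y&\text{in all cases.}
\end{cases}
\]
\end{theorem}

\begin{proof}
Since $\langle\phi,\mu_h(\cS)\rangle=1$, the reward $\tilde r_h$ is linear in $\phi$. Its coefficient vector is $(\omega_{r,h}+y\mu_h(\cS)-y\omega_{c,h})/(1+y)$, of norm at most $\sqrt{4d}$, so the quoted theorem applies in dimension $4d$. The value of $\pi$ under $\tilde r$ is $(V_r^\pi-yV_c^\pi+yH)/(1+y)$. Hence $R_p(\pi^*)\le(1+y)E$ with probability at least $1-p$.

Next, $R_d(\lambda)=\sum_k(\lambda(s_1^k)-y)V_c^{\pi^k}(s_1^k)$ is nonpositive whenever $\lambda(s_1^k)\le y$ for all $k$. Theorem~\ref{thm:main} now gives the first two bounds. For the last, \eqref{eq:identity} with $\lambda\equiv y$ reads $R_p(\pi^*)=\Regret(K)+y\,\Resets(K)$, and $\Regret(K)\ge-HK$.
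\end{proof}

\citet{nc23} also assume that $\lambda^*(s)=\langle\xi(s),\theta^*\rangle$, with $\|\xi(s)\|_2\le1$ and $\|\theta^*\|_2\le B$ for known $\xi$ and $B$. This implies $\lambda^*\le B$. The choice $y=B$ therefore gives their rate $\tilde O((B+1)\sqrt{d^3H^4K})$ for both measures, without using $\xi$. With no assumption on the multiplier, $y=K^{1/4}$ gives $\tilde O(\sqrt{d^3H^4}\,K^{3/4})$ for both. The crude lower bound on regret used for this last rate is familiar from online optimization with long-term constraints \citep{mjy12}.

\section{Conclusion}

The reduction of \citet{nc23} follows from the Bellman recursion with a penalty in $[0,\infty]$ and the identity \eqref{eq:identity}. The recursion supplies both the shared policy and the absence of a duality gap, and the identity supplies both bounds. We leave open whether a fixed penalty can achieve a rate better than $K^{3/4}$ when the multiplier is infinite.

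\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Recall from Lemma~\ref{lem:dp} that the function minimized in \eqref{eq:multiplier} is $y\mapsto U_1^y(s)$, which decreases to $U_1^\infty(s)$.

\paragraph{(i)}
Fix a feasible $s$. Only finitely many states can be reached from $s$ within an episode, so deterministic policies produce finitely many pairs $(V_r^\pi(s),V_c^\pi(s))$. Choose a finite $y$ such that $yV_c^\pi(s)>H$ for each of these pairs with $V_c^\pi(s)>0$. The deterministic policy $\pi^y$ has penalized value $U_1^y(s)\ge U_1^\infty(s)\ge0$, so $V_c^{\pi^y}(s)=0$. Lemma~\ref{lem:dp}(a) then gives $U_1^y(s)=V_r^{\pi^y}(s)\le U_1^\infty(s)$. Hence $y$ is a minimizer.

\paragraph{(ii)}
Take $H=3$ and two actions. From the initial state $o$, either action leads to a state $x$ drawn uniformly from $(0,1)$. At $x$, the first action pays $0$ and returns to $o$. The second pays $1$, and leads to a reset state with probability $x$ and to $o$ otherwise. All other rewards are zero, and after a reset the next episode starts at $o$.

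Every episode thus starts at $o$, which is feasible because the first action never causes a reset. For $y\ge1$,
\[
U_1^y(o)=\int_0^1\max\{0,\,1-yx\}\,dx=\frac1{2y}.
\]
The infimum is $0$, and no finite $y$ attains it.

\paragraph{(iii)}
Write $s=s_1^1$ and $y=\max\{\lambda(s)-1,0\}$, and take $\pi^1=\pi^y$. Since $y$ is not a minimizer, $U_1^y(s)>U_1^\infty(s)=V_r^{\pi^*}(s)$. By \eqref{eq:identity} and $\lambda(s)\le y+1$,
\[
R_p(\pi^*)+R_d(\lambda)\le U_1^\infty(s)-U_1^y(s)+V_c^{\pi^1}(s)<V_c^{\pi^1}(s)=\Resets(1).
\]
This completes the proof. \qed

\end{document}
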